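# Smoothing the projection along an interior direction: a characterization of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized smoothing method for dynamic games with shared constraints replaces the Euclidean projection onto the control set by its average along one fixed direction. This is the Chen–Mangasarian smoothing, and it is defined for every closed convex set. We ask for which sets it produces a smooth mapping. For a pointed closed convex cone, a direction in its interior and a smooth density, we prove that the smoothed projection is infinitely differentiable if and only if the cone is symmetric. No self-duality, homogeneity or boundary regularity is assumed. If the cone is not symmetric, the interior directions that give two continuous derivatives form a nowhere dense set. For a polyhedron with nonempty interior and an arbitrary direction, two continuous derivatives are possible only if the polyhedron is a box. Examples illustrate the consequences for dynamic games.

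**Keywords** Smoothing function · Metric projection · Symmetric cone · Euclidean Jordan algebra · Differential variational inequality

**Mathematics Subject Classification** 90C33 · 52A20 · 17C20

## 1 Introduction

In a dynamic Nash equilibrium problem with shared constraints, every player solves an optimal control problem, and a common closed convex set $U\subseteq R^m$ ties the players' controls together. Chen and Wang [6] look for equilibria through the differential variational inequality (DVI) [19]

$$
\dot x(t)=F(t,x(t),u(t)),\qquad u(t)\in \mathrm{SOL}(U,\Psi(t,x(t),\cdot)),\qquad 0=\Gamma(x(0),x(T)), \tag{1}
$$

where SOL denotes the solution set of a variational inequality. To make high order ODE solvers applicable, they replace the inclusion in (1) by the equation

$$
G_{\lambda,\mu}(t,x,u):=u-\int_R \Pi_U\big(u-\Psi(t,x,u)-\lambda u-\mu s\mathbf 1\big)\rho(s)\,ds=0. \tag{2}
$$

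Here $\Pi_U$ is the Euclidean projection, $\mathbf 1=(1,\dots,1)^T$, $\rho$ is a density and $\lambda,\mu>0$. The integral in (2) is one-dimensional, whatever $U$ may be. In this paper we ask for which sets such an integral removes the singularities of $\Pi_U$, when $\mathbf 1$ may be replaced by another direction.

The construction is known to work in several cases. Chen and Mangasarian [4] introduced it for the nonnegative orthant, and Gabriel and Moré [13] treated boxes. It was carried over to second-order cones by Fukushima et al. [12] and to the semidefinite cone by Chen and Tseng [5]. On these cones the direction is the identity of a Euclidean Jordan algebra, and the smoothed projection is a Löwner operator [23]. For general convex sets, Sun and Qi [20,22] developed smoothing functions based on convolution, and Chua and Li [8] derived smoothing functions for cones from barriers. We know of no converse result that determines the set from the smoothness of the one-dimensional average.

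We prove two such results. Let $U$ be a pointed closed convex cone, let the direction lie in its interior, and let $\rho$ be $C^\infty$. Then the smoothed projection is $C^\infty$ exactly when $U$ is a symmetric cone, and in that case every interior direction works. Otherwise it fails to be $C^2$ for an open dense set of interior directions. Symmetric cones thus play the same role for this smoothing as they do for self-scaled barriers [14]. If $U$ is a polyhedron with nonempty interior, then no direction and no density give a $C^2$ mapping unless $U$ is a box.

The closest characterizations of symmetric cones start from more structure. The Koecher–Vinberg theorem [10] starts from self-duality and a transitive group. Alfsen and Shultz [1] start from a spectral calculus and obtain a Jordan algebra when its squaring map is quadratic. Here the spectral calculus has to be constructed, and this is the main part of the proof. Along the way we show that the cone is perfect in the sense of Barker [3].

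Some of our tools have precedents. Our use of the Paley–Wiener theorem follows the treatment of moment conditions for the Radon transform [15] and of the Weyl calculus [2]. Polynomial integrals were used in a different problem by Koldobsky et al. [17] to characterize ellipsoids. For Hermitian matrices, integrals closely related to our moments were evaluated by Frenkel [11] and by Cheng and Liu [7].

Section 2 formulates the problem and relates it to (2). Section 3 studies the moments of the projection along lines. Section 4 proves the two characterizations, and Sect. 5 gives examples.

## 2 Problem formulation

A *density* is a function $\rho\ge0$ with $\int\rho=1$ and $\int|s|\rho(s)ds<\infty$. *Smooth* means $C^\infty$. For $d\in R^m$ define

$$
P_{\rho,d}(z)=\int_R\Pi_U(z-sd)\rho(s)\,ds. \tag{3}
$$

We also use this notation for signed $\rho$ with $\int(1+|s|)|\rho(s)|ds<\infty$. Equation (2) corresponds to $d=\mu\mathbf 1$. The following proposition shows, for a class of affine problems, that the control defined by (2) is exactly as smooth as (3).

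**Proposition 1** *Let $\Psi(t,x,u)=b(t)+Cx+Bu$, where $B$ is positive semidefinite and $C$ has rank $m$. Then (2) has a unique solution $u_{\lambda,\mu}(t,x)$. For fixed $t$ and $1\le k\le\infty$, the mapping $u_{\lambda,\mu}(t,\cdot)$ is $C^k$ if and only if $P=P_{\rho,\mu\mathbf 1}$ is $C^k$. The same holds with any direction in place of $\mathbf 1$.*

*Proof* Put $N(z)=z-P(z)+(B+\lambda I)P(z)$, and write $\Delta$ for the difference of values at two points. By Jensen's inequality, $P$ inherits the property $\langle\Delta P,\Delta z\rangle\ge\|\Delta P\|^2$ from $\Pi_U$. Hence $\langle\Delta N,\Delta P\rangle\ge\lambda\|\Delta P\|^2$. This bounds $\|\Delta P\|$, and then $\|\Delta z\|$, by a multiple of $\|\Delta N\|$. So $N$ is bi-Lipschitz, and it is onto by invariance of domain.

Equation (2) says that $u=T(-b(t)-Cx)$ with $T=P\circ N^{-1}$. If $P$ is $C^k$, so is $N$. If $T$ is $C^k$, so is $N^{-1}=I+(I-B-\lambda I)T$. In both cases $N$ is a $C^k$ diffeomorphism, and the assertion follows. □

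A cone $K$ is *proper* if it is closed, convex, pointed and has nonempty interior. Its dual is denoted by $K^*$, and we write $\Pi=\Pi_K$. We use throughout that $\Pi=\nabla\frac12\|\Pi\|^2$, as well as Moreau's decomposition

$$
p=\Pi(z)\iff z=p-q\ \text{ with }\ p\in K,\ q\in K^*,\ p\perp q. \tag{4}
$$

The cone is *symmetric* if $K=K^*$ and its linear automorphisms act transitively on its interior. A *Euclidean Jordan product* on $R^m$ is a commutative bilinear product with identity such that the operators $L_xy=x\circ y$ are symmetric and $L_xL_{x\circ x}=L_{x\circ x}L_x$. A *frame* of $K$ is a maximal orthonormal family of vectors lying on extreme rays of $K$.

**Lemma 1** ([10, Chaps. III and IV]) *A proper cone is symmetric if and only if it is the set of squares of a Euclidean Jordan product. In that case every vector is a linear combination of a frame, and all frames have the same cardinality and the same sum. The product can be chosen so that this sum is the identity and $c_i\circ c_j=\delta_{ij}c_i$ for every frame $\{c_i\}$.*

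To obtain this form of the statement, rescale the product on each simple ideal so that primitive idempotents have norm one. The frames are then the Jordan frames.

## 3 Moments of the projection onto a cone

Let $K$ be a proper cone and $\Omega=\operatorname{int}K\cap\operatorname{int}K^*$. For $d\in\Omega$ and $k=0,1,\dots$ define

$$
\phi^d_x(t)=\Pi(x-td)-1_{\{t<0\}}(x-td),\qquad M^d_k(x)=\int_R t^k\phi^d_x(t)\,dt. \tag{5}
$$

There is a constant $c$, locally uniform in $d$, such that $\|\phi_x^d\|\le c\|x\|$ and $\phi^d_x(t)=0$ for $|t|>c\|x\|$. Hence $M_k^d(x)$ is continuous in $(d,x)$. It is positively homogeneous of degree $k+2$ in $x$. Moreover,

$$
P_{\rho,d}(x)=\int_{-\infty}^0(x-td)\rho(t)\,dt+\int_R\phi^d_x(t)\rho(t)\,dt, \tag{6}
$$

and the first term is affine in $x$.

Suppose that $K=K^*$ and that $c_i\in K$ are pairwise orthogonal with $\sum c_i=d$. For $x=\sum\alpha_ic_i$, (4) gives

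$$
\Pi(x-td)=\sum_i(\alpha_i-t)_+c_i,\qquad M^d_k(x)=\frac{1}{(k+1)(k+2)}\sum_i\alpha_i^{k+2}c_i. \tag{7}
$$

The moments therefore serve as powers of $x$ on a general cone.

### 3.1 Polynomial moments

**Lemma 2** *Let $d\in\operatorname{int}K$ and $k\ge0$. If $P_{\rho,d}$ is $C^{k+2}$ for some density $\rho$, then $d\in\Omega$ and $M^d_k$ is a polynomial.*

*Proof* Suppose that $d\notin\operatorname{int}K^*$, and decompose $-d=p-q$ as in (4). There is a nonzero $v\in K$ with $v\perp q$. Indeed, we take $v=p$ if $p\ne0$, and otherwise $q=d\in\partial K^*$. Then $\Pi(\sigma d+\epsilon v)=\Pi(\sigma d)+\epsilon v$ for all $\sigma\in R$ and $\epsilon\ge0$. Put

$$
\omega(z)=\langle v-D\Pi(z)v,v\rangle,\qquad \bar\omega(z)=\langle v-DP_{\rho,d}(z)v,v\rangle .
$$

The function $\omega\ge0$ is defined almost everywhere and is homogeneous of degree zero, and $\bar\omega=\int\omega(\cdot-sd)\rho(s)ds$ almost everywhere. The function $\bar\omega$ is $C^1$, nonnegative, and zero on the line $Rd$, so its gradient vanishes on that line.

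Choose $T$ with $\int_{-T}^T\rho>0$, and let $N_\epsilon$ be the $\epsilon$-neighborhood of the segment $[-T,T]d$. Then

$$
\epsilon^m\int_{-T}^T\rho\int_{\|z\|<1}\omega\ \le\ \int_{N_\epsilon}\bar\omega\ =\ o(\epsilon)\,O(\epsilon^{m-1}).
$$

Thus $\omega=0$ almost everywhere, and $\langle z-\Pi(z),v\rangle$ is constant on lines parallel to $v$. Comparing $z=0$ with $z=-v$ gives $\Pi(-v)=-v$. This contradicts pointedness, so $d\in\Omega$.

Since $\rho$ is not a polynomial, there is $\psi\in C_c^\infty(R)$ such that $\chi=\psi*\rho$ has $\chi^{(k)}(0)\neq0$. The mapping $P_{\chi,d}=\int P_{\rho,d}(\cdot-sd)\psi(s)ds$ is $C^{k+2}$. By (6), as $\epsilon\downarrow0$,

$$
P_{\chi,d}(\epsilon x)=(\text{affine in }\epsilon)+\sum_{j=0}^k\frac{\chi^{(j)}(0)}{j!}\epsilon^{j+2}M_j^d(x)+O(\epsilon^{k+3}).
$$

So $M_k^d(x)$ is a constant multiple of $D^{k+2}P_{\chi,d}(0)[x,\dots,x]$. □

**Definition 1** A proper cone *has polynomial moments* if there is $e\in\Omega$ such that $M_k^e$ is a polynomial for every $k$.

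**Lemma 3** *If $M_0^d$ is a polynomial for all $d$ in a nonempty open set $O\subseteq\Omega$, then $K$ has polynomial moments.*

*Proof* For fixed $x$ and small $|s|$, the substitution $\tau=t/(1+st)$ gives

$$
M_0^{d-sx}(x)=\int(1-s\tau)^{-3}\phi_x^d(\tau)\,d\tau .
$$

Integrate this in $d$ against $\psi\in C_c^\infty(O)$, move the shift onto $\psi$, and differentiate $k$ times at $s=0$. We obtain

$$
\int D^k\psi(y)[x,\dots,x]\,M_0^y(x)\,dy=\frac{(k+2)!}{2}\int\psi(y)M_k^y(x)\,dy .
$$

The left side is a polynomial in $x$ of degree at most $k+2$. Letting $\psi$ concentrate at a point $e\in O$ shows that $M_k^e$ is a polynomial. □

When $M_0^d$ is quadratic we write $L^d_x=DM_0^d(x)$. This matrix is linear in $x$, and $L_x^dy=L_y^dx$, $L_x^dx=2M_0^d(x)$. It is symmetric, because $\phi^d_x(t)$ is a gradient in $x$ for each $t$.

**Lemma 4** *Suppose that $K$ has polynomial moments. Then $K=K^*$ and*

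$$
\Pi(x)-\Pi(-x)=x\qquad\text{for all }x. \tag{8}
$$

*Moreover, the following statements hold for all $d\in\operatorname{int}K$.*

*(i) $P_{\rho,d}$ is smooth for every smooth density $\rho$.*

*(ii) Every $M_k^d$ is a polynomial whose coefficients depend smoothly on $d$.*

*(iii) The derivative of $d\mapsto L_x^d$ in a direction $w$ is symmetric in $x$ and $w$.*

*Proof* Let $e$ be as in Definition 1. A form of degree $k+2$ satisfies $M_k^e(-x)=(-1)^kM_k^e(x)$. So the compactly supported functions $\phi^e_x(t)$ and $\phi^e_{-x}(-t)$ have the same moments, and they agree for $t\ne0$. Letting $t\downarrow0$ gives (8). Consequently $x\in K$ if and only if $\Pi(-x)=0$, that is, $K=K^*$.

For smooth $g:R\to\mathbb C$ put

$$
g[x]=g(0)e+g'(0)x+\int g''(t)\phi_x^e(t)\,dt .
$$

This is the value on $g$ of the compactly supported distribution $\partial_t^2\Pi(x-te)$. In particular, $g[x+se]=g(\cdot+s)[x]$. The choice $g(t)=\exp(it)$ gives the function

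$$
\Phi(x)=e+ix-\sum_{k\ge0}\frac{i^k}{k!}M_k^e(x).
$$

We have $\|M_k^e(x)\|\le c^{k+1}\|x\|^{k+2}$ on $R^m$ for some $c$. By polarization, this also holds on $\mathbb C^m$ with a larger $c$. Hence $\Phi$ is entire of exponential type, and its integral formula shows that it grows at most quadratically on $R^m$.

By the Paley–Wiener–Schwartz theorem [21], every entire function of exponential type with polynomial growth on $R^m$ is the Fourier transform of a compactly supported distribution. Thus $\Phi(x)=\nu(\exp(i\langle x,y\rangle))$ for a compactly supported $\mathbb C^m$-valued distribution $\nu$ in the variable $y$. Comparing homogeneous terms gives

$$
g[x]=\nu\big(g(\langle x,y\rangle)\big)
$$

for polynomials $g$, and then for all smooth $g$ by density. The identity $\Phi(x+se)=\exp(is)\Phi(x)$ yields $(\langle e,y\rangle-1)\nu=0$. So $\langle d,y\rangle>0$ near the support of $\nu$ whenever $d$ is close to $e$.

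For $\psi\in C_c^\infty(R)$ let $g_\psi(\tau)=\int(\tau-t)_+\psi(t)dt$. By (6), $P_{\psi,e}(x)=g_\psi[x]$. For $\chi\in C_c^\infty(R)$ and $d$ close to $e$, it follows that

$$
\int P_{\psi,e}(x-td)\chi(t)\,dt=\nu\left(\int\psi(s)\langle d,y\rangle\, g_\chi\Big(\frac{\langle x,y\rangle-s}{\langle d,y\rangle}\Big)ds\right).
$$

Letting $\psi$ concentrate at zero, we get

$$
P_{\chi,d}(x)=\nu\left(\langle d,y\rangle\, g_\chi\Big(\frac{\langle x,y\rangle}{\langle d,y\rangle}\Big)\right), \tag{9}
$$

which is smooth in $x$. On a bounded set of $x$, cutting off a smooth density far from the origin changes (6) only by an affine mapping. This proves (i) near $e$.

Next take $\chi(t)=t^k$ on a large interval. By (6), (9) and homogeneity,

$$
M_k^d(x)=\frac{1}{(k+1)(k+2)}\,\nu\left(\frac{\langle x,y\rangle^{k+2}}{\langle d,y\rangle^{k+1}}\right).
$$

This proves (ii) and (iii) near $e$. In particular, the set of directions at which all moments are polynomials is open in $\Omega=\operatorname{int}K$. It is closed in $\Omega$ by continuity of the moments. So it equals $\Omega$, and the argument applies at every point. □

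### 3.2 Faces and a nonnegative quartic

In this subsection $K$ has polynomial moments, so any two vectors of $K$ have a nonnegative inner product. For $q\in K$ denote

$$
K_q=\{y\in K\mid y\perp q\},\qquad V_q=\operatorname{span}K_q .
$$

We call $(p,q)$ a *strict pair* if $p,q\in K\setminus\{0\}$, $p\perp q$ and $p+q\in\operatorname{int}K$. Every nonzero $q\in\partial K$ forms a strict pair with any $p$ in the relative interior of $K_q$. Otherwise some nonzero $y\in K$ is orthogonal to both $p$ and $q$. Then $p-\epsilon y\in K_q$ for small $\epsilon>0$, although $\langle p-\epsilon y,y\rangle<0$.

We need the functions

$$
\ell(a)=\int_0^1\frac{t(1-a)}{(1-t)a+t(1-a)}\,dt,\qquad h(s)=\frac{s\log s}{s-1}\quad(h(1)=1).
$$

The function $\ell$ decreases from $1$ to $0$ on $[0,1]$. It is analytic with negative derivative on $(0,1)$, and $\ell(\frac12)=\frac12$. Direct integration gives $\ell(1/(1+s))=sh'(s)$ for $s>0$.

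**Lemma 5** *Let $(p,q)$ be a strict pair and $d=p+q$.*

*(i) $\Pi$ is differentiable at $p-q$. The matrix $A=D\Pi(p-q)$ is symmetric with spectrum in $[0,1]$, and for $\beta>0$,*

$$
D\Pi(p-\beta q)=A\big(A+\beta(I-A)\big)^{-1},\qquad L_q^d=\ell(A)=I-L_p^d. \tag{10}
$$

*(ii) $V_q=\ker(I-A)=\ker L_q^d$ and $V_p=\ker A$. Moreover, $\Pi(V_q)\subseteq K_q$, and $\Pi(x+y)=\Pi(x)+\Pi(y)$ for $x\in V_q$, $y\in V_p$.*

*(iii) The cone $K_q$ has polynomial moments in the space $V_q$. The orthogonal projector onto $V_q$ maps $K$ into $K_q$.*

*Proof* (i) Fix $v$, put $z_t=p-td=(1-t)p-tq$, and let

$$
\Delta_\epsilon(t)=\big(\Pi(z_t+\epsilon v)-\Pi(z_t)\big)/\epsilon .
$$

These functions are bounded by $\|v\|$. As $\epsilon\to0$, they tend to $v$ for $t<0$ and to $0$ for $t>1$. Hence

$$
\int_0^1t^k\Delta_\epsilon(t)\,dt\to DM_k^d(p)v\qquad(k\ge0). \tag{11}
$$

Let $s,t\in(0,1)$ and $w=\Delta_\epsilon(t)$. The two parts of $z_t+\epsilon v$ in (4) are $(1-t)p+\epsilon w$ and $tq-\epsilon(v-w)$. Multiplying them by $(1-s)/(1-t)$ and $s/t$, respectively, gives

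$$
\Pi(z_s+\epsilon v')=\Pi(z_s)+\epsilon\,\frac{1-s}{1-t}\,w,\qquad v'=\frac{1-s}{1-t}\,w+\frac st(v-w). \tag{12}
$$

On compact subsets of $(0,1)$ we have $\|v'-v\|=O(|s-t|)$. Since $\Pi$ is nonexpansive, the family $\{\Delta_\epsilon\}$ is equicontinuous there.

By the Arzelà–Ascoli theorem and (11), $\Delta_\epsilon$ converges on $(0,1)$ to the unique bounded continuous function with the moments $DM_k^d(p)v$. This limit is linear in $v$. So the Lipschitz mapping $\Pi$ is differentiable at every $z_t$ with $0<t<1$. Its derivative is symmetric with spectrum in $[0,1]$, since $\Pi$ is the nonexpansive gradient of a convex function.

Letting $\epsilon\to0$ in (12) with $t=\frac12$ gives the first formula in (10). By (11), $L_p^d=\int_0^1D\Pi(z_t)dt$. We exchange $p$ and $q$ and use $D\Pi(-z)=I-D\Pi(z)$, which follows from (8). This gives $L_q^d=\int_0^1(I-D\Pi(z_t))dt=\ell(A)$.

(ii) For $y\in K_q$ and $\epsilon\ge0$ we have $\Pi(p+\epsilon y-q)=p+\epsilon y$. Thus $V_q\subseteq\ker(I-A)=\ker L_q^d$. Conversely, if $L_q^dv=0$, then by (8)

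$$
0=\langle L_q^dv,v\rangle=2\langle q,M_0^d(v)\rangle=2\int_0^\infty\langle q,\Pi(v-td)+\Pi(-v-td)\rangle\,dt .
$$

The integrand is continuous and nonnegative, so $\Pi(\pm v)\in K_q$. Hence $v\in V_q$ by (8). Exchanging $p$ and $q$ gives $V_p=\ker A$. Therefore $V_p\perp V_q$, and the additivity follows from (4).

(iii) By (ii), the projection of $V_q$ onto $K_q$ is the restriction of $\Pi$. So $K_q$ is self-dual in $V_q$ by (8). The vector $p$ is interior to it, since $\langle p,y\rangle=\langle d,y\rangle>0$ for nonzero $y\in K_q$. For $x\in V_q$ we have $\Pi(x-td)=\Pi(x-tp)+(-t)_+q$. So the moments of $K_q$ in the direction $p$ are the restrictions of the $M_k^d$.

Finally, the orthogonal projection onto $V_q$ of a vector of $K$ has a nonnegative inner product with every vector of $K_q$. It therefore lies in $K_q$. □

For $d\in\operatorname{int}K$ define

$$
Q_d(x)=\iint_{a<b}\langle\Pi(ad-x),\Pi(x-bd)\rangle\,da\,db .
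$$

The next lemma shows that $Q_d$ measures the failure of a spectral decomposition.

**Lemma 6** *(i) $Q_d$ is a nonnegative quartic form with coefficients smooth in $d$, and $Q_d(x+sd)=Q_d(x)$ for all $s$.*

*(ii) $Q_d(x)=0$ if and only if $x$ is a linear combination of pairwise orthogonal vectors $c_i\in K$ with $\sum c_i=d$.*

*(iii) If $Q_e\equiv0$ for some $e\in\operatorname{int}K$, then $K$ is symmetric.*

*Proof* (i) Nonnegativity and invariance are clear. For $x\in K$ the integrand vanishes when $a\le0$, and equals $\langle\phi_x^d(a)-x+ad,\phi_x^d(b)\rangle$ when $a>0$. Thus, on $K$,

$$
Q_d(x)=\tfrac12\|M_0^d(x)\|^2-\langle x,M_1^d(x)\rangle+\tfrac12\langle d,M_2^d(x)\rangle .
$$

The right side is a quartic form. It is invariant along $d$ on $K$, and hence everywhere. Since $K+Rd=R^m$, the formula holds for all $x$.

(ii) Sufficiency follows from (7) and (8). Suppose that $Q_d(x)=0$, and put $\pi(t)=\Pi(x-td)$. Then $\Pi(ad-x)\perp\pi(b)$ for all $a\le b$. Let $J_t$ be the orthogonal projector onto $S_t=\operatorname{span}\{\pi(b)\mid b\ge t\}$. By (8), $\pi(t)=J_t(x-td)$.

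The spaces $S_t$ decrease with $t$. They contain $x$ and $d$ for very negative $t$ and are zero for large $t$. They change only at finitely many points $\alpha_1<\dots<\alpha_r$. Put $E_i=J_{\alpha_i-}-J_{\alpha_i+}$ and $c_i=E_id$. The $c_i$ are pairwise orthogonal with sum $d$, and continuity of $\pi$ gives $E_ix=\alpha_ic_i$. Hence

$$
x=\sum\alpha_ic_i,\qquad\pi(t)=\sum(\alpha_i-t)_+c_i,\qquad\Pi(td-x)=\sum(t-\alpha_i)_+c_i .
$$

It remains to show that $c_j\in K$. Choose $s<\alpha_j<t$ with no other $\alpha_i$ in $[s,t]$, and let $p=\int_t^\infty\pi(b)db\in K$. Every vector of $K_p$ is orthogonal to $S_t$, so $c_i\perp V_p$ for $i>j$. The vectors $\Pi(ad-x)$ with $a\le t$ lie in $K_p$, so $c_i\in V_p$ for $i\le j$.

The orthogonal projection of $\pi(s)$ onto $V_p$ is therefore $(\alpha_j-s)c_j$. It lies in $K$ by Lemma 5(iii), or trivially if $p$ is zero or interior.

(iii) Define $x\circ y=L_x^ey$, and write $x^2=x\circ x$ and $x^3=x\circ x^2$. Decompose $x=\sum\alpha_ic_i$ as in (ii). Formula (7) holds on the whole span of the $c_i$, so $c_i\circ c_j=\delta_{ij}c_i$. Thus $e\circ x=x$, $x^2\in K$ and $x^2\circ x^2=x\circ x^3$. If $x\in K$, then $\alpha_i\|c_i\|^2=\langle x,c_i\rangle\ge0$, so $x$ is a square.

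The remaining step is classical [16]. Writing $L=L^e$ and differentiating $x^2\circ x^2=x\circ x^3$, we get

$$
4L_{x^2}L_x=L_{x^3}+L_xL_{x^2}+2L_x^3 .
$$

Subtracting the transposed identity gives $L_xL_{x^2}=L_{x^2}L_x$. Now apply Lemma 1. □

## 4 Sets whose projection can be smoothed

### 4.1 Cones

By Lemma 6, we have to find a direction $e$ with $Q_e\equiv0$. It need not be the direction along which smoothness was assumed. The argument depends on whether $K$ contains three pairwise orthogonal nonzero vectors.

**Lemma 7** *Suppose that $K$ has polynomial moments. Let $p_1,p_2,p_3\in K\setminus\{0\}$ be pairwise orthogonal with sum in $\operatorname{int}K$. Then $V_{p_1}+V_{p_2}+V_{p_3}=R^m$.*

*Proof* Suppose that $W=(V_{p_1}+V_{p_2}+V_{p_3})^\perp$ is nonzero. Write $d(\xi)=\sum\xi_ip_i$ for $\xi\in R^3_+$, and first let $\xi>0$.

By Lemma 5(ii), each space $V_{p_i}+Rp_i$ is invariant under $\Pi$. It contains $p_1,p_2,p_3$, so it is invariant under $M_0^{d(\xi)}$ and under each $L_{p_j}^{d(\xi)}$. Hence $W$ is invariant under these symmetric matrices, and they are positive definite on $W$ by Lemma 5. From now on all matrices are restricted to $W$.

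By Lemma 4(iii), there is a symmetric matrix function $H$ on the open octant with $\partial_jH(\xi)=L_{p_j}^{d(\xi)}$. It increases in each variable with respect to the semidefinite order. Since $\sum\xi_j\partial_jH=I$ by (10), it satisfies $H(s\xi)=H(\xi)+(\log s)I$.

Now let $\xi,\eta\in R^3_+\setminus\{0\}$ have disjoint supports, with $\xi+\eta>0$. Then $(d(\xi),d(\eta))$ is a strict pair. By (10), its matrix $A$ leaves $W$ invariant and has spectrum in $(0,1)$ there. Put $S=A^{-1}-I$. Applying (10) to the pair $(d(\xi),\beta d(\eta))$ gives

$$
\beta\frac{d}{d\beta}H(\xi+\beta\eta)=\ell\big((I+\beta S)^{-1}\big)=\beta S\,h'(\beta S).
$$

So $H(\xi+\beta\eta)=H_0+h(\beta S)$, with $H_0$ independent of $\beta$.

Let $\zeta>0$ tend to $\xi$, and fix $\epsilon\in(0,1)$. Eventually

$$
(1-\epsilon)(\xi+\beta\eta)\le\zeta\le(1+\epsilon)(\xi+\epsilon\eta)
$$

for some $\beta>0$ depending on $\zeta$. As $h>0$ and $h(0+)=0$, monotonicity gives $H(\zeta)\to H_0$. Therefore $H$ extends continuously to $R^3_+\setminus\{0\}$, with $H(\xi)=H_0$.

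Subtracting $(\log\beta)I$ from $H(\xi+\beta\eta)$ and letting $\beta\to\infty$, we find $H(\eta)=H(\xi)+\log S$. We have proved

$$
H(\xi+\eta)=H(\xi)+h\big(\exp(H(\eta)-H(\xi))\big). \tag{13}
$$

By continuity, (13) holds for all nonzero $\xi,\eta\ge0$ with disjoint supports.

Let $\xi,\eta,\zeta$ be the three coordinate vectors, and fix $\epsilon>0$. We compute $H(\xi+\delta\eta+\delta\epsilon\zeta)-H(\xi)$ from (13) in two ways: by adding the last two vectors at once, and by adding them one after the other. As $\delta\downarrow0$,

$$
h(\delta X)=\delta\log(1/\delta)X+O(\delta),
$$

locally uniformly in positive definite $X$. Comparing the coefficients of $\delta\log(1/\delta)$ gives

$$
\exp\big(H(\eta+\epsilon\zeta)-H(\xi)\big)=\exp\big(H(\eta)-H(\xi)\big)+\epsilon\exp\big(H(\zeta)-H(\xi)\big).
$$

Taking matrix logarithms, we get $H(\eta+\epsilon\zeta)-H(\eta)=O(\epsilon)$ as $\epsilon\downarrow0$. By (13), however, this difference equals $h(\epsilon\exp(H(\zeta)-H(\eta)))$, which has exact order $\epsilon\log(1/\epsilon)$. This is a contradiction. □

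**Lemma 8** *Suppose that $m\ge3$, that $K$ has polynomial moments, and that $K$ contains no three pairwise orthogonal nonzero vectors. Then $Q_e\equiv0$ for some $e\in\operatorname{int}K$.*

*Proof* For nonzero $q\in\partial K$, the cone $K_q$ is self-dual in its span and contains no two orthogonal nonzero vectors. So it is a ray.

We first show that $\partial K\setminus\{0\}$ is smooth. For $z\notin K\cup(-K)$, the vectors $p=\Pi(z)$ and $q=\Pi(-z)$ form a strict pair, since otherwise a third nonzero vector of $K$ would be orthogonal to both. By Lemma 5, $D\Pi(z)$ has the simple eigenvalues $1$ and $0$, with eigenvectors $p$ and $q$. Its other eigenvalues lie in $(0,1)$. Therefore

$$
D\Pi(z)=\ell^{-1}\big(L_q^{p+q}+Y\big)+Y,\qquad Y=\frac{pp^T}{2\|p\|^2}-\frac{qq^T}{2\|q\|^2}.
$$

The argument of $\ell^{-1}$ has spectrum in $(0,1)$, so the right side is a smooth function of $(p,q)$. By induction on the order of differentiability, $\Pi$ is smooth off $K\cup(-K)$. It has constant rank $m-1$ there, and its image is the topological hypersurface $\partial K\setminus\{0\}$. By the rank theorem and invariance of domain, this hypersurface is smooth.

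Let $\Sigma$ be the intersection of $\partial K$ with the unit sphere. It is a compact connected smooth hypersurface of the sphere. Its inner unit normal $n(p)$ is the unit vector of $K_p$, so $n$ is an involution of $\Sigma$. The shape operator $S_p=-Dn(p)$ acts on $\{p,n(p)\}^\perp$. It is positive semidefinite by convexity, and $S_{n(p)}=S_p^{-1}$.

Let $\kappa>0$ be the maximum of $\langle S_pv,v\rangle$ over the unit tangent bundle, attained at $(p,v)$. We claim that $\kappa=1$. We have $S_pv=\kappa v$. Parallel transport of $v$ and maximality give $\langle(\nabla_wS)v,v\rangle=0$ for all tangent vectors $w$. The tensor $\nabla S$ is totally symmetric by the Codazzi equation, so $(\nabla_vS)v=0$.

Let $p(s)$ be the geodesic of $\Sigma$ with $p(0)=p$ and $\dot p(0)=v$, and put

$$
d(s)=\kappa p(s)+n(p(s)),\qquad d=d(0).
$$

The tangent field $\dot d(s)=(\kappa I-S_{p(s)})\dot p(s)$ and its covariant derivative vanish at $s=0$. Hence $d(s)=d+O(s^3)$. Since $\ddot p(0)\in\operatorname{span}\{p,d\}$, we also have

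$$
p(s)=\alpha(s)p+sv+\beta(s)d+O(s^3)
$$

with smooth scalar functions $\alpha,\beta$ and $\alpha(0)=1$.

The smooth nonnegative function $(d',x)\mapsto Q_{d'}(x)$ vanishes at $(d(s),p(s))$ by Lemma 6(ii), so its gradient vanishes there too. It follows that

$$
Q_d(\alpha(s)p+sv)=Q_d(\alpha(s)p+sv+\beta(s)d)=O(s^6).
$$

Thus the polynomial $\sigma\mapsto Q_d(p+\sigma v)$, of degree at most four, vanishes identically. So $Q_d=0$ on $E=\operatorname{span}\{p,v,d\}$.

Let $p'\in\Sigma\cap E$. By Lemma 6(ii), $p'$ is a combination of two orthogonal vectors of $K$ with sum $d$. As $p'$ lies on the boundary, it is a multiple of one of them, and the other is a multiple of $n(p')$. Hence $d$ is orthogonal to the tangent space of $\Sigma$ at $p'$.

Since $E$ meets $\operatorname{int}K$, the set $\Sigma\cap E$ is a connected smooth curve. We have just shown that $\langle d,\cdot\rangle$ is constant on it. It contains both $p$ and $n(p)$, so $\kappa=\langle d,p\rangle=\langle d,n(p)\rangle=1$.

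All principal curvatures and their reciprocals are now at most one. Thus $S_p=I$ everywhere, and $e=p+n(p)$ is constant on $\Sigma$. Every $x$ has the form $te+sp$ with $p\in\Sigma$, so $Q_e(x)=0$ by Lemma 6(ii). □

We can now prove the main result. The zero cone in the zero space counts as symmetric.

**Theorem 1** *Let $U\subseteq R^m$ be a closed convex cone with nonempty interior. Let $\Lambda=U\cap(-U)$ and $K=U\cap\Lambda^\perp$. The following statements are equivalent.*

*(a) $P_{\rho,d}$ is smooth for some density $\rho$ and some $d\in\operatorname{int}U$.*

*(b) The set of $d\in\operatorname{int}U$ such that $P_{\rho,d}$ is $C^2$ for some density $\rho$ is dense in some nonempty open set.*

*(c) $K$ is a symmetric cone in $\Lambda^\perp$.*

*(d) $P_{\rho,d}$ is smooth for every smooth density $\rho$ and every $d\in\operatorname{int}U$.*

*Proof* The component of $P_{\rho,d}$ in $\Lambda$ is affine. The other component is the smoothed projection onto $K$ along the component of $d$ in $\Lambda^\perp$. So we may assume that $U=K$ is proper.

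If $K$ is symmetric, Lemma 1 and (7) give $M_k^e(x)=x^{k+2}/((k+1)(k+2))$ at the Jordan identity $e$. So (c) implies (d) by Lemma 4. Clearly (d) implies (a) and (b).

Under (a), $K$ has polynomial moments by Lemma 2. Under (b), Lemma 2 and continuity show that $M_0^d$ is a polynomial for all $d$ in a nonempty open subset of $\Omega$. Then $K$ has polynomial moments by Lemma 3.

It remains to prove that a cone with polynomial moments is symmetric. We use induction on $m$. For $m\le2$, a self-dual cone is a ray or a quadrant. Let $m\ge3$. By Lemmas 6(iii) and 8, we may assume that $K$ contains three pairwise orthogonal nonzero vectors.

Write each of these vectors as a sum of vectors on extreme rays, and pick one nonzero summand from each. These summands are pairwise orthogonal, because inner products in $K$ are nonnegative. So $K$ has a frame with $r\ge3$ elements. Its sum $e$ is interior, since otherwise $K_e$ would contain an extreme ray extending the frame. Call a frame *good* if it has $r$ elements and sum $e$.

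Let $p_1,\dots,p_r$ be a good frame and $Z_k=V_{p_k}+Rp_k$. By Lemma 5(iii) and the induction hypothesis, $K_{p_k}$ is symmetric. The family $\{p_j\}_{j\ne k}$ is one of its frames. By Lemma 1, any of its frames, together with $p_k$, is a good frame of $K$. So every vector of $Z_k$ is a combination of a good frame, and $Q_e=0$ on $Z_k$ by Lemma 6(ii). Lemma 7, applied to $p_1$, $p_2$ and $p_3+\dots+p_r$, gives

$$
Z_1+Z_2+Z_3=R^m. \tag{14}
$$

Each $p_i$ lies in every $Z_k$ and minimizes $Q_e$. The Hessian of $Q_e$ at $p_i$ is thus a positive semidefinite form vanishing on each $Z_k$, and it is zero by (14). Since $Q_e\ge0$, the cubic Taylor term at $p_i$ vanishes as well. Only the quartic term remains, so $Q_e(p_i+x)=Q_e(x)$ for all $x$.

By homogeneity, $Q_e$ is invariant under all translations along $p_i$. This applies to every element of every good frame, and these elements span $R^m$ by (14). Hence $Q_e\equiv0$, and $K$ is symmetric by Lemma 6(iii). □

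*Remark 1* For $d$ equal to the Jordan identity, the mapping in (d) is the familiar spectral smoothing [4,5,12,23]. The main content of Theorem 1 is that (a) and (b) each imply (c). The theorem says nothing about directions outside $\operatorname{int}U$. We also do not know whether a fixed finite order of differentiability along a single interior direction implies (c).

### 4.2 Polyhedra

Let $U$ be a polyhedron with nonempty interior. The space is subdivided into the cells $F+N_F$, where $F$ is a face and $N_F$ is its normal cone. On such a cell, $\Pi_U$ is the projection onto the affine hull of $F$ [9, Chap. 4].

A *wall* is an $(m-1)$-dimensional intersection of two cells. The jump of $D\Pi_U$ across a wall $w$, in the direction of its unit normal $n_w$, is nonzero, symmetric and zero on tangent vectors. It therefore equals $\gamma_wn_wn_w^T$ with $\gamma_w\ne0$. A *box* is a product of closed intervals, possibly unbounded, in some orthonormal coordinates.

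**Theorem 2** *Let $U$ be a polyhedron with nonempty interior, let $d\ne0$, and let $\rho$ be a density.*

*(i) If $d$ is parallel to a wall, then $P_{\rho,d}$ is not everywhere differentiable. If $d$ is parallel to no wall and $\rho$ is bounded, then $P_{\rho,d}$ has a Lipschitz derivative.*

*(ii) If $P_{\rho,d}$ is $C^2$, then $U$ is a box. Conversely, if $U$ is a box, $d$ is parallel to no wall and $\rho$ is smooth, then $P_{\rho,d}$ is smooth.*

*Proof* Distinct translates of a density are linearly independent, because its Fourier transform is nonzero near the origin.

(i) Let $d$ be parallel to $w$, and let $z$ be in the relative interior of $w$. In terms of directional derivatives, put

$$
J(t)=\langle\Pi_U'(z+td;n_w)+\Pi_U'(z+td;-n_w),n_w\rangle .
$$

This is a step function with finitely many steps, and it is nonzero near $t=0$. Differentiability of $P_{\rho,d}$ would give $J*\rho=0$. Differentiating in $t$ and using the independence of translates, we would find that $J$ is constant almost everywhere, and hence zero. This is a contradiction.

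If $d$ is parallel to no wall, define the affine function $s_w$ by $z-s_w(z)d\in\operatorname{aff}w$. The distribution $D^2\Pi_U$ is the sum over all walls of $\gamma_wn_w^{\otimes3}$ times the surface measure on $w$. Hence

$$
D^2P_{\rho,d}(z)=\sum_w\frac{\gamma_w}{|\langle n_w,d\rangle|}\,n_w^{\otimes3}\,\rho(s_w(z))\,1_{w+Rd}(z) \tag{15}
$$

in the sense of distributions. The right side is bounded if $\rho$ is bounded.

(ii) Let $P_{\rho,d}$ be $C^2$. After a further mollification we may assume that $\rho$ is continuous. By (i), formula (15) holds.

Let $F$ be an $(m-2)$-dimensional face, contained in facets $F_1,F_2$ with outer normals $n_1,n_2$. The walls meeting the relative interior of $F$ are $F_1$, $F_2$, $F+R_+n_1$ and $F+R_+n_2$. Their normals are $n_1,n_2$ and the rotations of these through a right angle in the plane they span.

Consider the hyperplane $\mathcal H=\operatorname{aff}F+Rd$. Choose $z$ in the relative interior of $F$ that lies on no facet hyperplane of any $w+Rd$ other than $\mathcal H$. The jump of (15) across $\mathcal H$ at $z+td$ is a linear combination of translates of $\rho(t)$, and it vanishes for all $t$. The coefficient of $\rho(t)$ itself is a combination, with nonzero weights, of the four tensors $n_w^{\otimes3}$ of the walls at $F$. The cubes of four pairwise nonparallel vectors in a plane are linearly independent. So two of the four normals are parallel, which forces $n_1\perp n_2$.

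Thus adjacent facets are orthogonal. Within its hyperplane, a facet is defined by the inequalities of the adjacent facets. Hence the orthogonal projection onto any facet hyperplane maps $U$ into $U$. Given two nonparallel facet hyperplanes, alternating projections [18] show that the projection onto their intersection also maps $U$ into $U$. The image has dimension $m-2$, so the two facets are adjacent. Any two facets are therefore parallel or orthogonal, and $U$ is a box.

For a box, (3) splits into scalar convolutions as in [13], which gives the converse. □

To summarize, among pointed cones with an interior direction, the smoothing (3) can be $C^\infty$ only on symmetric cones. Among polyhedra with nonempty interior, it can be $C^2$ only on boxes. The order two is sharp in Theorem 1(b) and in Theorem 2(ii). Indeed, by Theorem 2(i), every such polyhedron, conic or not, gives a $C^{1,1}$ mapping for bounded densities and all directions outside finitely many hyperplanes.

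## 5 Illustration

*Example 1* The two-player zero-sum game in [6, Sect. 5] has

$$
U=\{u\in R^4\mid u\ge0,\ \mathbf 1^Tu\le1\}.
$$

Its mapping $\Psi$ has the form in Proposition 1 with $C$ nonsingular. The wall

$$
\{u\in U\mid u_1=0,\ \mathbf 1^Tu=1\}+R_+\mathbf 1
$$

is parallel to $\mathbf 1$. By Theorem 2(i) and Proposition 1, the control $u_{\lambda,\mu}(t,\cdot)$ defined by (2) is not $C^1$, for any density and any $\lambda,\mu>0$. By Theorem 2(ii), no other direction makes it $C^2$. For the simplex $\{u\ge0\mid\mathbf 1^Tu=1\}$ of [6, Remark 1], we even have $P_{\rho,\mu\mathbf 1}=\Pi_U$.

The continuous differentiability of $G_{\lambda,\mu}(t,x,\cdot)$ stated in [6, Sect. 4.1] thus needs a hypothesis on $U$. The computations in [6] are not affected, because they first introduce multipliers and then smooth a complementarity condition on an orthant.

*Example 2* Let $U=\{(x_0,\bar x)\mid\|\bar x\|\le x_0\tan\theta\}$ with $0<\theta<\pi/2$, and let $d=(1,0)$ be its axis. Integration in (5) gives

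$$
M_0^d(0,\bar x)=\big(\tfrac12\|\bar x\|^2,\ -\cot(2\theta)\,\|\bar x\|\,\bar x\big).
$$

This is a polynomial only for $\theta=\pi/4$. For every other angle, smoothing along the axis is not $C^2$ by Lemma 2, although $U$ is linearly isomorphic to the second-order cone. For $\theta=\pi/4$, Theorem 1 gives a smooth mapping for every smooth density and every interior direction, on or off the axis.

*Example 3* For $0<\theta<1$ and $c^2=\theta^\theta(1-\theta)^{1-\theta}$ with $c>0$, the power cone

$$
U=\{x\in R^3\mid x_1,x_2\ge0,\ x_1^\theta x_2^{1-\theta}\ge c|x_3|\}
$$

is self-dual, so it satisfies the necessary condition (8). It is symmetric only for $\theta=\frac12$. For every other $\theta$, Theorem 1 shows that no density and no interior direction give a smooth mapping.
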